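# Dense Associative Memory with biased patterns: the information capacity of Hebbian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many patterns can be recalled from the Hebbian couplings of a dense associative memory when any read-out is allowed, whatever its computational cost. The network has $N$ neurons and interactions of fixed order $P\ge2$. The patterns have independent binary entries of fixed mean $b\in(-1,1)$ and entropy $H_b$. We prove that there is a sharp threshold at
$$K_c=\frac{P-1}{2\,P!\,H_b}\,N^{P-1}\log N .$$
Below it, a typical pattern is recalled from an arbitrarily weak cue with a vanishing fraction of errors. Above it, the couplings asymptotically add nothing to the cue. Gaussian synaptic noise of variance $N^\tau$, $0\le\tau<P-1$, replaces the numerator $P-1$ by $P-1-\tau$. The threshold equals the counting bound, so the Hebbian rule uses the entropy of its synapses in full. In particular, bias increases this capacity.

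## 1 Introduction

An associative memory consists of a rule that writes patterns into couplings and a procedure that reads them back. In Hopfield's model [1] the rule is Hebb's and the procedure is energy relaxation. Most capacity results concern this pair. With interactions of order $P$ it retrieves a number of patterns of order $N^{P-1}$ [2, 3, 4], and this is known as the high-storage regime.

Biased patterns require a centered rule and some control of the activity [5, 6]. Albanese, Alessandrelli and Carella [7] studied the resulting dense model by a signal-to-noise argument and a Replica Symmetric computation. They predict that a bias $b$ keeps the scale $N^{P-1}$ and multiplies the capacity by $(1-b^2)^P$. This leaves open whether the patterns are lost when they are written or only when they are read.

Reading patterns directly from couplings [8, 9] is a tensor factorization problem. Its information-theoretic limits are known for tensors of fixed rank [10, 11] and for matrices of slowly growing rank [12]. Replica predictions exist for sparsely sampled tensors of higher rank [13]. Generic continuous factors are identifiable up to a rank of order $N^{P-1}$ [14], and a dimension count excludes more. Discrete unknowns can gain a logarithm over such a count, as in coin weighing [15], but there the equations are linear in the unknowns. We know of no earlier sharp threshold for reading binary patterns from exact Hebbian couplings, for any $P$.

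In this work we find that threshold for the couplings of [7]. The information they carry is, to leading order, the smaller of two quantities: the entropy of the patterns, and the largest amount that the synapses could hold. At every load $K=\gamma N^{P-1}$, and for every bias, the patterns can therefore still be recalled. The scale $N^{P-1}$ and the loss caused by bias are limitations of the relaxation dynamics. Our read-out is an exhaustive search, and we make no claim about efficient ones.

Section 2 defines the model and states the results. Section 3 gives the counting bound. Section 4 proves that the bound is attained, by adding one neuron at a time. Section 5 lists open questions, and the appendices prove the four lemmas used in Section 4.

## 2 Generalities

Fix $P\ge2$ and $b\in(-1,1)$. The entries $\xi_i^\mu\in\{-1,+1\}$, $i\le N$, $\mu\le K$, are independent with mean $b$. Logarithms are natural, and we put
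$$a=\frac{1+b}{2},\qquad H_b=-a\log a-(1-a)\log(1-a),\qquad \eta_i^\mu=\frac{\xi_i^\mu-b}{\sqrt{1-b^2}} .$$
Each of the $n=\binom NP$ sets $S$ of $P$ neurons carries the coupling
$$J_S=\sum_{\mu=1}^K\prod_{i\in S}\eta_i^\mu+\omega z_S , \tag{2.1}$$
where the $z_S$ are independent standard Gaussians. Either $\omega=0$, in which case we set $\tau=0$, or $\omega^2=N^\tau$ with $\tau\in[0,P-1)$ fixed. For $\omega=0$ these are the couplings of [7], up to normalization. The load and its critical value are
$$\alpha=\lim_{N\to\infty}\frac{K}{N^{P-1}\log N},\qquad \alpha_c=\frac{P-1-\tau}{2\,P!\,H_b}. \tag{2.2}$$

**Theorem 1.** *For every $\alpha\in(0,\infty)$, the mutual information between patterns and couplings satisfies*
$$\lim_{N\to\infty}\frac{I(\xi;J)}{NK}=H_b\,\min\Big\{1,\frac{\alpha_c}{\alpha}\Big\}.$$

Retrieval is measured by the Mattis magnetization $m_1(\sigma)=N^{-1}\sum_i\xi_i^1\sigma_i$ and by its centered version $\tilde m_1(\sigma)=N^{-1}\sum_i\eta_i^1\sigma_i$. A *cue* of quality $m_0\in(0,1]$ is obtained from $\xi^1$ by flipping each entry independently with probability $(1-m_0)/2$.

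**Theorem 2.** *Fix $m_0\in(0,1]$.*

1. *Let $0\le\alpha<\alpha_c$. From $J$ alone one can compute a list of $e^{o(N)}$ configurations that contains all but $o(K)$ of the patterns, with probability tending to one. The member of the list closest to the cue has $m_1\to1$ in probability.*
2. *Let $\alpha_c<\alpha<\infty$. Then $I(\xi^1;J)=o(N)$. For any list of $e^{o(N)}$ configurations computed from $J$, the maximum of $|\tilde m_1|$ over the list tends to zero in probability. The largest $\mathbb E\,m_1$ attainable from $J$ and the cue exceeds that attainable from the cue alone by $o(1)$.*

Besides the chain rule and Pinsker's inequality, we use three standard facts. First, independent variables in an abelian group satisfy the Kaimanovich–Vershik inequality [16]:
$$0\le H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X). \tag{2.3}$$
Second, for probability measures $\mathsf P,\mathsf Q$ and an event $B$,
$$\mathbb E_{\mathsf P}\big(\log\tfrac{\mathsf P}{\mathsf Q}\big)_+\le \mathrm{KL}(\mathsf P\|\mathsf Q)+1,\qquad \mathsf P(B)\log\tfrac1{\mathsf Q(B)}\le \mathrm{KL}(\mathsf P\|\mathsf Q)+1. \tag{2.4}$$
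Third, let $X$ have law $p$ and be a sum of independent terms $U_k$, where $U_k$ takes at most $n_k$ values. Then
$$\operatorname{Var}\big(\log p(X)\big)\le C\sum_k\log^2(2n_k). \tag{2.5}$$
Indeed, if $p_k$ is the law of $X-U_k$, then $\log p(X)-\log p_k(X-U_k)=\log\mathbb P(U_k)-\log\mathbb P(U_k|X)$. This has second moment $O(\log^2(2n_k))$, and the Efron–Stein inequality applies.

## 3 Counting analysis

Let $x_i^\mu=(1+\xi_i^\mu)/2\in\{0,1\}$, so that $\eta_i^\mu=(x_i^\mu-a)/\sqrt{a(1-a)}$. Define the counts $\mathsf M_S=\sum_\mu\prod_{i\in S}x_i^\mu$, and let $\mathsf M_<$ collect those with $|S|<P$. Expanding (2.1) gives
$$J_S=\big(a(1-a)\big)^{-P/2}\,\mathsf M_S+\omega z_S+(\text{a function of }\mathsf M_<). \tag{3.1}$$
For $\alpha>0$ we have $H(\mathsf M_<)=O(N^{P-1}\log K)=o(NK)$.

Each $\mathsf M_S$ is binomial, with entropy $\frac12\log K+O(1)$. Hence $I(\xi;J)\le\frac n2\log K+o(NK)$ when $\omega=0$. When $\omega>0$, the capacity of the Gaussian channel gives $I(\xi;J)\le\frac n2\log(1+K/\omega^2)$. In both cases
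$$I(\xi;J)\le \frac n2\,(P-1-\tau)\log N+o(NK)=NKH_b\,\frac{\alpha_c}{\alpha}+o(NK). \tag{3.2}$$
Since also $I(\xi;J)\le NKH_b$, the upper bound in Theorem 1 follows.

The difficulty in the lower bound is an intermediate phase, in which the couplings would be redundant and would still leave the patterns ambiguous. We now show that no such phase exists.

## 4 The cavity technique

**One additional neuron.** In the following setting $d\ge1$ is fixed, $D=\binom Nd$ and $K\asymp D\log N$. Moreover $q$ is a prime with $q\to\infty$ and $q\le\sqrt D$. Put
$$\mathbb G=\mathbb Z_q^D,\qquad \phi(x)=\Big(\prod_{i\in S}x_i\Big)_{|S|=d}\in\mathbb G ,$$
so that $\log|\mathbb G|\le CK$. The patterns $\mathbf x=(x^\mu)_{\mu\le K}$ are independent with law $\mathsf m=\mathrm{Ber}(a)^{\otimes N}$. A new neuron has entries $y\sim\mathrm{Ber}(a)^{\otimes K}$ and counts
$$w=\sum_\mu y^\mu\phi(x^\mu)+Z\in\mathbb G ,$$
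where $Z$ is any noise with independent coordinates.

*Data* means a finite-valued random variable $\mathcal D$, jointly distributed with $\mathbf x$. A *refinement* $\mathcal D'$ appends to $\mathcal D$ a variable drawn from a kernel depending on $(\mathbf x,\mathcal D)$. Its *cost* is $I(\mathbf x;\mathcal D'|\mathcal D)$. The variables $y$ and $Z$ are always drawn afresh. A noise whose law is determined by some data is, given that data, independent of everything else.

**Proposition 3.** *For every $\gamma>0$ there is $c_\gamma>0$ such that the following holds for every $\varepsilon_0>0$ and all large $N$. Suppose that*
$$H(w|\mathcal D_0)\le\log|\mathbb G|-\gamma K. \tag{4.1}$$
*Then there are a refinement $\mathcal D$ of $\mathcal D_0$, of cost at most $\varepsilon_0NK$, and an event $E$ determined by $(\mathbf x,\mathcal D)$, such that $\mathbb P(E)\ge c_\gamma$ and $H(y\,|\,w,\mathcal D,E)\le\varepsilon_0K$.*

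In words, if the counts of a new neuron are redundant, then they nearly determine its entries.

**Proof of Theorem 1.** Take $d=P-1$ and a prime $q$ between $N^{d/2}/\log N$ and twice that value. By (3.1), from $(J,\mathsf M_<)$ we can compute
$$\mathbf T=(\mathsf M_S+Z_S \bmod q)_{|S|=P},$$
where $Z_S$ is a rescaled and rounded copy of $\omega z_S$. Its entropy is at most $\frac\tau2\log N+O(1)$. Thus
$$I(\xi;J)\ge I(\xi;\mathbf T)-o(NK),\qquad I(\xi;\mathbf T)\ge H(\mathbf T)-\tfrac{n\tau}2\log N-o(NK). \tag{4.2}$$

Let $\mathbf T_m$ be the part of $\mathbf T$ that involves only the first $m$ neurons, and fix $\beta\in(0,1/2)$. Suppose first that
$$H(\mathbf T_{m+1}|\mathbf T_m)\ge\tbinom md\log q-\beta K\quad\text{for all }m\in[\beta N,(1-\beta)N].$$
Then $H(\mathbf T)\ge n\log q-C\beta NK$, and (4.2) matches (3.2) up to $C\beta NK+o(NK)$.

Suppose instead that this inequality fails for some $m$. Apply Proposition 3 to the first $m$ neurons, with $\mathcal D_0=\mathbf T_m$ and $\gamma=\beta$. Let $\mathbf y$ collect the entries of the next $\lfloor\beta N\rfloor$ neurons. Each of these neurons has its own vector $w$ inside $\mathbf T$, and the same $\mathcal D$ and $E$ serve for all of them. Data processing gives $I(\mathbf y;\mathcal D|\mathbf T)\le\varepsilon_0NK$, so
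$$H(\mathbf y|\mathbf T,E)\le\varepsilon_0NK+(\varepsilon_0NK+1)/c_\beta .$$
Both $\mathbf T$ and $(\mathbf y,\mathbf T)$ are sums of independent contributions of single patterns and single noise coordinates. By (2.5), the variable $\imath=-\log\mathbb P(\mathbf y|\mathbf T)$ has standard deviation $o(NK)$. Therefore
$$H(\mathbf y|\mathbf T)=\mathbb E[\imath\,|\,E]+o(NK)\le H(\mathbf y|\mathbf T,E)+\log(1/c_\beta)+o(NK).$$
As $\varepsilon_0$ is arbitrary, $H(\mathbf y|\mathbf T)=o(NK)$. The neurons are exchangeable, and $O(1/\beta)$ such groups cover them. Hence $H(\xi|\mathbf T)=o(NK)$ and $I(\xi;J)\ge NKH_b-o(NK)$.

One of the two cases holds for each $N$. Letting $\beta\to0$ finishes the proof. ∎

**Proof of Theorem 2.** Write $I_K$ for $I(\xi;J)$ with $K$ patterns. Then $I_K-I_{K-1}=I(\xi^1;J)$. This is non-increasing in $K$, because a further pattern acts as independent noise. Compare $I_K$ with $I_{K'}$, for a load strictly between $\alpha$ and $\alpha_c$. Theorem 1 gives $H(\xi^1|J)=o(N)$ if $\alpha<\alpha_c$, and $I(\xi^1;J)=o(N)$ if $\alpha>\alpha_c$.

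In the first case, list the configurations of posterior probability at least $e^{-\ell}$, where $1+H(\xi^1|J)\ll\ell\ll N$. By Markov's inequality and symmetry, each pattern belongs to the list with probability $1-o(1)$. A configuration at distance at least $\varepsilon N$ from $\xi^1$ is as close to the cue as $\xi^1$ with probability at most $e^{-m_0^2\varepsilon N/2}$. A union bound over the list proves part 1.

In the second case, a pattern independent of $J$ has $|\tilde m_1|\ge\varepsilon$ somewhere on the list with exponentially small probability. By (2.4), the true pattern does so with probability $o(1)$. Finally, the entries of $\xi^1$ are independent given the cue, so $\sum_iI(\xi_i^1;J\,|\,\text{cue})\le I(\xi^1;J)=o(N)$. Pinsker's inequality gives the last claim. ∎

**Four lemmas.** The unknown part of the old patterns acts as a noise on $w$. We shall replace it by a noise $G$ whose law has a short description, so that the patterns remain nearly independent of that law. The first two lemmas show that the unknown parts can be hidden in a noise that does not exhaust $\mathbb G$.

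**Lemma 4.** *Assume (4.1), and let $\varepsilon>0$ and $\kappa\in(0,1/8]$. There is $s_0>0$ such that, for large $N$, one can find an integer $L\in[s_0K,\kappa K]$ and a refinement $\mathcal D_1$ of cost at most $2\varepsilon NK$ with the following properties. The data $\mathcal D_1$ specifies a set $R_0$ of $L$ labels and the law of a noise $V$, and*
$$H(w+V\,|\,\mathbf x,\mathcal D_1)\le\log|\mathbb G|-\gamma K+\kappa K, \tag{4.3}$$
$$H(V+\Sigma'_M\,|\,\mathcal D_1)\le H(V|\mathcal D_1)+\kappa K\qquad(0\le M\le2L). \tag{4.4}$$
*Here $\Sigma'_M$ is the sum of $\phi(x^\mu)$ over a uniform set of $M$ labels outside $R_0$.*

**Lemma 5.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $s_0>0$, all large $N$ and all $s\in[s_0,1/8]$. Let $(\mathbf x,\mathcal D_1)$ have any law. There are successive refinements $\mathcal D_2$ and $(\mathcal D_2,\hat x^1,\dots,\hat x^K)$, of total cost at most $5\varepsilon NK$, and an independent random integer $M\le2sK$, such that*
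$$\sum_{g\in\mathbb G}\min\{p(g),p(g+u_\mu)\}\ge\delta\quad\text{for every }\mu,\qquad u_\mu=\phi(x^\mu)-\phi(\hat x^\mu). \tag{4.5}$$
*Here $\hat x^\mu\in\{0,1\}^N$, and $p$ is the law, given $\mathcal D_2$, of the sum of $\phi(x^\mu)$ over a uniform set of $M$ labels.*

It is essential that $\delta$ does not depend on $s$. The third lemma provides the short description.

**Lemma 6.** *For every $\varepsilon>0$ there is $A_0$ such that the following holds for large $N$ and any $u_1,\dots,u_K\in\mathbb G$. There are a set $R$ of at most $\varepsilon K$ labels and an integer $A\le A_0$ such that, if $G=\sum_{\mu\in R}k_\mu u_\mu$ with the $k_\mu$ independent and uniform on $\{-A,\dots,A\}$, then*
$$\log\Big|\Big\{g+\sum_\mu y^\mu u_\mu:\ g\in\operatorname{supp}G,\ y\in\{0,1\}^K\Big\}\Big|\le H(G)+2\varepsilon K. \tag{4.6}$$

The fourth says that a noise which does not exhaust $\mathbb G$ cannot hide a fresh pattern. Write $\psi(p,u)=\sum_g\sqrt{p(g)p(g+u)}$.

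**Lemma 7.** *For all $\gamma',\delta'>0$ there is $\varepsilon_1>0$ such that the following holds for large $N$. If a law $p$ gives mass at least $1-\delta'^2$ to a set of at most $e^{-\gamma'K}|\mathbb G|$ points, then*
$$\mathsf m\{x:\psi(p,\phi(x))\ge4\delta'\}\le e^{-\varepsilon_1N}.$$

**Proof of Proposition 3.** We choose the constants in this order:

- a small $\delta'$, and $\varepsilon_1$ from Lemma 7 with $\gamma'=\gamma/8$;
- a much smaller $\varepsilon$, and $\delta,A_0$ from Lemmas 5 and 6;
- a large integer $k$, and $\kappa=\min\{\varepsilon,1/8,\gamma/(8k+4)\}$.

Apply Lemma 4. Apply Lemma 5 to the $K-L$ patterns outside $R_0$, with $s=L/K$, and put $\hat x^\mu=x^\mu$ on $R_0$. Apply Lemma 6 to the resulting $u_\mu$. Let
$$\mathcal U=\big(R,A,(x^\mu,\hat x^\mu)_{\mu\in R}\big),\qquad \mathcal D=(\mathcal D_2,\hat{\mathbf x},\mathcal U).$$
The cost of $\mathcal D$ is at most $10\varepsilon NK$. The variable $\mathcal U$ determines the law of $G$, and $H(\mathcal U)\le2\varepsilon NK$.

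*Step 1: $w+G$ does not exhaust $\mathbb G$.* Let $\tilde V$ be a sum of $k$ independent samples of $p$. By (2.3) and (4.4), each sample added to $w+V$ raises its entropy by at most $\kappa K+\log(K+1)\le2\kappa K$. With (4.3) this gives
$$H(w+V+\tilde V\,|\,\mathbf x,\mathcal D)\le\log|\mathbb G|-3\gamma K/4 .$$

By (4.5), a part of $p$ of mass at least $\delta$ is a mixture of uniform laws on pairs $\{g,g+u_\mu\}$. So $\tilde V$ contains a binomial multiple of $u_\mu$, as in Mineka's coupling [17]. A shift by $u_\mu$ therefore moves the law of $\tilde V$ by $O((k\delta)^{-1/2})$ in total variation. Since $|k_\mu|\le A_0$, we can choose $k$ so that
$$H(\tilde V+k_\mu u_\mu)-H(\tilde V)=I(k_\mu;\tilde V+k_\mu u_\mu)\le\gamma/4$$
for every $\mu$ and every value of $(\mathbf x,\mathcal D)$. Using (2.3) to add $G$, and then to remove $V+\tilde V$, we obtain
$$H(w+G\,|\,\mathbf x,\mathcal U)\le\log|\mathbb G|-\gamma K/2 .$$

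Let $p_\mu$ be the law of $X_\mu=Z+G+\sum_{\nu\le\mu}y^\nu\phi(x^\nu)$ given $(\mathbf x,\mathcal U)$, so that $X_K=w+G$. Set
$$E=\{H(p_K)\le\log|\mathbb G|-\gamma K/4\}.$$
Since $\log|\mathbb G|\le CK$, we have $\mathbb P(E)\ge c_\gamma:=\gamma/(4C)$.

*Step 2: decoding when $\mathbf x$ is known.* For fixed $(\mathbf x,\mathcal U)$, the chain rule and the Bhattacharyya bound give
$$H(y|X_K)=\sum_\mu H(y^\mu|X_\mu)\le\sum_\mu\psi\big(p_{\mu-1},\phi(x^\mu)\big).$$
The law $p_{\mu-1}$ depends only on $(x^{<\mu},\mathcal U)$. On $E$ its entropy is at most $\log|\mathbb G|-\gamma K/4$, by (2.3). Whenever this bound holds, (2.5) shows that $p_{\mu-1}$ gives mass $1-o(1)$ to the set $\{g:p_{\mu-1}(g)\ge e^{\gamma K/8}/|\mathbb G|\}$, so Lemma 7 applies.

By (2.4), $x^\mu$ falls in the exceptional set of that lemma with probability at most $(I(x^\mu;\mathcal U|x^{<\mu})+1)/(\varepsilon_1N)$. These informations sum to at most $H(\mathcal U)$. Hence
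$$H(y\,|\,w+G,\mathbf x,\mathcal U,E)\le(4\delta'+3\varepsilon/\varepsilon_1)K/c_\gamma . \tag{4.7}$$

*Step 3: replacing $\mathbf x$ by $\mathcal D$.* Given $(y,\mathcal D)$, the variable $w+G$ is a known translate of $Z+G+\sum_\mu y^\mu u_\mu$. By (2.3) and (4.6),
$$H(w+G\,|\,y,\mathcal D,E)\le H(Z+G\,|\,\mathcal U,E)+2\varepsilon K .$$
Moreover $H(w+G|\mathcal D,E)\ge H(w+G|\mathbf x,\mathcal U,E)$. Subtracting,
$$I(y;w|\mathcal D,E)\ge I(y;w+G|\mathcal D,E)\ge I(y;w+G|\mathbf x,\mathcal U,E)-2\varepsilon K .$$
So $H(y|w,\mathcal D,E)$ exceeds the right side of (4.7) by at most $2\varepsilon K$. It is at most $\varepsilon_0K$ if $\delta'$ and $\varepsilon$ are small enough. ∎

## 5 Conclusion

For fixed order and bias, Hebbian couplings retain almost all the information in the patterns until the entropy of the synapses is used up. Beyond that point they retain almost none about any single pattern. The bias enters only through $H_b$. The threshold therefore increases with $|b|$, and $\alpha_c$ diverges as $|b|\to1$, whereas the factor $(1-b^2)^P$ predicted in [7] for relaxation vanishes.

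Three questions remain open:

- We have not shown that all the patterns are determined exactly, and without cues, up to the same threshold.
- We do not know how much of the capacity is accessible in polynomial time.
- The proof uses $K\gg N^{P-1}$ in Lemma 7. It does not cover couplings stored modulo 2, which correspond to high-rate Reed–Muller codes [18].

## A Entropy estimates for partial sums

### A.1 Pinning

We begin with a variational form of the pinning argument [19]. Let $x^*$ be a uniformly chosen pattern. Let $\hat Y\in\mathbb G$ be a given statistic of $\mathbf x$ and of fresh randomness. Among the refinements $\mathcal D$ of the current data, choose one for which
$$\text{cost}(\mathcal D)+\varepsilon K\,H(x^*|\mathcal D)+\sqrt N\,H(\hat Y|\mathcal D)$$
is within $1$ of its infimum. Comparison with the trivial refinement shows that its cost is at most $\varepsilon NK$ for large $N$. Every further refinement $(\mathcal D,\mathcal X)$ satisfies
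$$\varepsilon K\,I(x^*;\mathcal X|\mathcal D)+\sqrt N\,I(\hat Y;\mathcal X|\mathcal D)\le I(\mathbf x;\mathcal X|\mathcal D)+1. \tag{A.1}$$
In the rest of this appendix, laws and informations are conditional on $\mathcal D$. Probabilities and expectations include the average over $\mathcal D$.

Let $x_1,\dots,x_K$ be the patterns in a fresh uniform order. Put $\Sigma_\ell=\sum_{j\le\ell}\phi(x_j)$ and $h(\ell)=H(\Sigma_\ell)$. Suppose that $F\in\mathbb G^2$ is computed from independent noise and from the $x_i$ in a set of at most $(1+a)K/2$ positions. Then, for any position $j$ outside that set,
$$I(x_j;F)\le C_*, \tag{A.2}$$
where $C_*$ depends only on $\varepsilon$ and the fixed parameters. Indeed, (A.1) gives $I(x^*;F)\le C/\varepsilon$. Conditioning on whether $x^*$ is in an unused position adds at most $\log2$, and that event has probability at least $(1-a)/2$.

We need two consequences, in the same range of positions. First,
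$$0\le I(x_\ell;\Sigma_\ell)=h(\ell)-h(\ell-1)+I(x_\ell;\Sigma_{\ell-1})\le h(\ell)-h(\ell-1)+C_*. \tag{A.3}$$
Second, let $F\in\mathbb G$ be a sum over positions after $L$, possibly with $Z$ added. Expanding $I(x_\ell,\Sigma_{\ell-1};F)$ in two ways gives
$$I(\Sigma_\ell;F)+I(x_\ell;F|\Sigma_\ell)=I(\Sigma_{\ell-1};F)+I(x_\ell;F|\Sigma_{\ell-1}).$$
The last term is at most $C_*$. Summing over $\ell\le L$,
$$I(\Sigma_L;F)+\sum_{\ell\le L}I(x_\ell;F|\Sigma_\ell)\le C_*L. \tag{A.4}$$

### A.2 Proof of Lemma 4

We use an inequality of Ruzsa type (compare [20]). If $X$ and $Y$ are independent given $U$, then
$$H(X-Y)\le H(X+U)+H(Y+U)-H(U)+I(X;U)+I(Y;U). \tag{A.5}$$
To see this, note that $(X+U,Y+U)$ and $(X,Y)$ each determine $X-Y$, and together determine $U$. Submodularity gives $H(X-Y)\le H(X+U)+H(Y+U)-H(U|X,Y)$. Conditional independence gives $I(U;X,Y)\le I(U;X)+I(U;Y)$.

Pin with $\hat Y=0$. By (4.1) there is an integer $K_1=aK+O(K^{2/3})$ with $H(\Sigma_{K_1}+Z)\le\log|\mathbb G|-\gamma K+1$. Since $0\le h\le CK$, one of the values $L=3^r\lceil s_0K\rceil$, $0\le r<r_0$, satisfies $h(3L)-h(L)\le CK/r_0$. By (A.3),
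$$h(\ell)\le h(L)+\Delta\quad(L\le\ell\le3L),\qquad \Delta=CK/r_0+2C_*L .$$

Let $R_0$ be a uniform set of $L$ labels and $U=\sum_{\mu\in R_0}\phi(x^\mu)$. Let $-V$ be a fresh sample from the law of $\Sigma'_L$ given $(\mathcal D,U)$. Put $\mathcal D_1=(\mathcal D,U,R_0)$, which adds $O(K)$ to the cost.

Apply (A.5) with $Y=-V$, bounding the informations by (A.4). The choices $X=\Sigma'_M$ and $X=\Sigma'_{K_1-L}+Z$ give
$$H(\Sigma'_M+V)\le h(L)+3\Delta,\qquad H(\Sigma'_{K_1-L}+Z+V)\le\log|\mathbb G|-\gamma K+1+2\Delta .$$
These bounds survive further conditioning. Also, (A.4) gives $H(V|\mathcal D_1)\ge h(L)-C_*L$.

Finally, $y$ can be coupled with the indicator $y'$ of a uniform set of $K_1-L$ labels outside $R_0$, so that they differ in at most $3L$ places on average. Given $\mathbf x$, replacing $y'$ by $y$ raises the entropy by at most $H(y-y')\le C\sqrt{LK}$. Taking $r_0$ large and then $s_0$ small proves (4.3) and (4.4). ∎

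### A.3 Thickening a sparse vector

For $0<2t\le\sigma\le1/2$, let $\mathsf T$ be the kernel on $\{0,1\}^K$ that turns each $0$ into $1$ independently, with probability $\varrho=(\sigma-t)/(1-t)$. It maps $\mathrm{Ber}(t)^{\otimes K}$ to $\mathrm{Ber}(\sigma)^{\otimes K}$. For a law $\mathsf Q$ and a set $\mathcal J$ of coordinates, let $\mathsf Q^{\mathcal J}$ keep the marginal of $\mathsf Q$ on $\mathcal J$ and be independent $\mathrm{Ber}(t)$ elsewhere.

**Lemma 8.** *Let $t\ge t_0>0$, $B\in[1,B_0]$ and $\beta>0$. If $\mathrm{KL}(\mathsf Q\|\mathrm{Ber}(t)^{\otimes K})\le B$, there is a set $\mathcal J$ with $|\mathcal J|\le j_0(t_0,B_0,\beta)$ such that, for every $\sigma\in[2t,1/2]$,*
$$\mathrm{TV}(\mathsf Q\mathsf T,\mathsf Q^{\mathcal J}\mathsf T)\le3\sqrt{tB/\sigma}+\beta .$$

*Proof.* We combine Friedgut's argument [21] with a bound on exponential moments. Let $g$ take values in $[0,1]$, let $f=\mathsf Tg$, and let $\zeta\sim\mathrm{Ber}(t)^{\otimes K}$. Write $\partial_\nu f$ for the difference between the values of $f$ at $\zeta^\nu=1$ and at $\zeta^\nu=0$.

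If $\zeta^\nu=0$, then $\varrho\,\partial_\nu f(\zeta)$ is the covariance of $g$ with the $\nu$th output bit. Bessel's inequality gives
$$\sum_{\nu:\zeta^\nu=0}(\partial_\nu f(\zeta))^2\le1/\varrho\quad\text{for every }\zeta. \tag{A.6}$$

In the orthonormal Walsh bases, $\mathsf T$ multiplies the coefficients of degree $j$ by at most $(t/\sigma)^{j/2}\le2^{-j/2}$. Thus $\sum_\nu\|\partial_\nu f\|_2^2\le C$ and $\sum_\nu\|\partial_\nu f^{>j}\|_2^2\le Cj2^{-j}$, with $C=C(t_0)$. Hypercontractivity [22, Chapter 10] gives $\|\partial_\nu f^{\le j}\|_3\le C^j\|\partial_\nu f\|_2$. Moreover
$$|\partial_\nu f|^3\le8|\partial_\nu f^{\le j}|^3+4|\partial_\nu f^{>j}|^2 .$$
Let $\mathcal J'$ be any set containing the $j_1$ coordinates with the largest $\|\partial_\nu f\|_2$. It follows that $e:=\sum_{\nu\notin\mathcal J'}\mathbb E|\partial_\nu f|^3$ tends to zero as $j_1\to\infty$, uniformly in $K$, $g$ and $\sigma$.

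Put $\bar f=\mathbb E[f|\zeta_{\mathcal J'}]$, $F=\exp(\lambda(f-\bar f))$ and $\varphi(\lambda)=\mathbb EF$. The Walsh expansion yields
$$\varphi'(\lambda)=t(1-t)\int_0^1\sum_{\nu\notin\mathcal J'}\mathbb E\big[\partial_\nu F(\zeta)\,\partial_\nu f(\zeta_\rho)\big]\,d\rho ,$$
where $\zeta_\rho$ resamples each coordinate outside $\mathcal J'$ with probability $1-\rho$. The $\nu$th term does not involve the $\nu$th coordinates. We may therefore restrict it to the event that both are zero, losing a factor at most $(1-t)^{-2}$.

On that event $|\partial_\nu F|\le\lambda F|\partial_\nu f|+C_\lambda|\partial_\nu f|^2$. Cauchy–Schwarz and (A.6) give $\varphi'\le(2t/\sigma)\lambda\varphi+C_\lambda e$. Take $\lambda=\sqrt{\sigma B/t}$, and $j_1$ so large that $\log\varphi(\lambda)\le2B$. The entropy inequality then gives
$$\mathsf Q(f)-\mathsf Q^{\mathcal J'}(f)=\mathsf Q(f-\bar f)\le(B+2B)/\lambda=3\sqrt{tB/\sigma}.$$

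It remains to remove the dependence of the set on $g$. Build $\mathcal J$ greedily, adding up to $j_1$ coordinates whenever this raises the relative entropy of the marginal of $\mathsf Q$ by more than $\beta^2$. The process stops with $|\mathcal J|\le j_1B/\beta^2$. For a given $g$, let $\mathcal J'$ be $\mathcal J$ together with the $j_1$ coordinates above. Then $\mathrm{KL}(\mathsf Q^{\mathcal J'}\|\mathsf Q^{\mathcal J})\le\beta^2$, and Pinsker's inequality finishes the proof. ∎

### A.4 Proof of Lemma 5

Let $\sigma$ be uniform on $[s/2,s]$. Let $\hat Y$ be the sum of $\phi(x^\mu)$ over a $\mathrm{Ber}(\sigma)$ set of labels. Take for $\mathcal D_2$ the refinement of Section A.1.

For $t\le s/4$, draw $\ell\sim\mathrm{Bin}(K,t)$ and $M-\ell\sim\mathrm{Bin}(K-\ell,\varrho)$, and put
$$x=x_1,\qquad X=(\ell,\Sigma_\ell),\qquad Y=\Sigma_M .$$
Let $p$ be the law of $Y-\phi(x)$. Up to an exponentially small error in total variation, it is the law of a sum over a random number, at most $2sK$, of patterns. It therefore suffices to prove (4.5) for this $p$.

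*Step 1: choice of $t$.* Let $t_r=s8^{-r}$ for $r_0\le r<2r_0$. If $t$ is uniform on $[t_r,2t_r]$, then $\ell$ takes each value with probability at most $1/(t_rK)$. Given $\ell\le K/2$, the difference $M-\ell$ takes each value with probability at most $4/(sK)$. Outside an exponentially unlikely event, $\ell\in[t_rK/2,3t_rK]$ and $M\le2sK$.

By (A.4), the average of $I(x;Y|X)$ over $t$ is then at most $24C_*+o(1)$, for every $r$. By (A.3), $\sum_{\ell\le K/2}I(x_\ell;\Sigma_\ell)\le(C+C_*)K$. The ranges of $\ell$ for different $r$ are disjoint. So for some $r$ the average of $t\,I(x;X)$ is at most $2(C+C_*)/r_0+o(1)$. We can thus fix $t\in[s8^{-2r_0},2s8^{-r_0}]$ with
$$I(x;Y|X)\le C_1,\qquad I(x;X)\le C_1/(r_0t), \tag{A.7}$$
where $C_1\ge C_*+1$ depends on neither $s$ nor $r_0$.

*Step 2: a comparison law.* Let $\mathsf P_x$ be the law of $Y$ given $x$, and let
$$\mathsf P^\circ_x=\sum_X\mathbb P(X|x)\,\mathbb P(Y\in\cdot\,|X).$$
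By (A.2) and (A.7), the mean relative entropy of $\mathsf P_x$ is at most $C_1$ with respect to each of $p(\cdot-\phi(x))$ and $\mathsf P_x^\circ$. Put $\Lambda=e^{(C_1+1)/\varepsilon}$. By (2.4), each of the two likelihood ratios exceeds $\Lambda$ with probability at most $\varepsilon$. Hence, with probability at least $1-4\varepsilon$,
$$\sum_g\min\{p(g-\phi(x)),\mathsf P_x^\circ(g)\}\ge\frac1{2\Lambda}. \tag{A.8}$$

The next two steps approximate $\mathsf P_x^\circ$ using only $O(\log K)$ nats about $x$. Fix a small $\beta>0$. From now on constants may depend on $s_0$ and $\beta$.

*Step 3: reduction to boundedly many labels.* Given $X$, draw $(\mathbf x',\zeta)$ from the conditional law of the patterns and of the indicator of the first $\ell$ labels. Then $\mathbf x'$ has the law of $\mathbf x$, and $\zeta\sim\mathrm{Ber}(t)^{\otimes K}$ is independent of it. Applying $\mathsf T$ to $\zeta$ and summing the selected $\phi(x'^\mu)$ produces a sample of $\mathsf P_x^\circ$.

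Let $\mathsf Q$ be the law of $\zeta$ given $(x,\mathbf x')$. Its mean relative entropy is $I(x;\zeta|\mathbf x')\le I(x;X)$. Take $B=\beta^2s/t$. By (A.7), for large $r_0$ we have $B\ge1$, and the relative entropy exceeds $B$ with probability at most $\beta$. Take $\mathcal J$ from Lemma 8, or $\mathcal J=\emptyset$ in that exceptional case.

Put $\Omega=(\mathbf x',\mathcal J,\zeta_{\mathcal J})$. Produce $Y^\sharp$ from $\Omega$ by redrawing $\zeta$ outside $\mathcal J$, applying $\mathsf T$ and summing. If $\mathsf P_x^\sharp$ is its law given $x$, then
$$\mathbb E\,\mathrm{TV}(\mathsf P_x^\circ,\mathsf P_x^\sharp)\le7\beta,\qquad I(x;\Omega)\le I(x;X)+j_0\log(2K+1)=O(\log K).$$

*Step 4: a short description.* Draw $x^{(1)},\dots,x^{(m)}$ independently from the law of $x$ given $\Omega$, where $m$ is a large constant. They carry $O(m\log K)$ nats about $\mathbf x'$. By (A.1), they carry at most one nat about a fresh copy of $\hat Y$ formed from $\mathbf x'$.

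Given $\Omega$, the law of $Y^\sharp$ is at most $\Gamma=(2/s)^{j_0}$ times that of this copy. So (2.4) gives
$$I(x^{(1)},\dots,x^{(m)};Y^\sharp)\le\log\Gamma+2\Gamma\le3\Gamma .$$
By the chain rule there is $i<m$ such that, identifying $x$ with $x^{(i+1)}$ and putting $\Omega'=(x^{(1)},\dots,x^{(i)})$,
$$I(x;Y^\sharp|\Omega')\le3\Gamma/m,\qquad I(\Omega';Y^\sharp)\le3\Gamma,\qquad I(x;\Omega')=O(\log K).$$

Let $\mathsf R_{\Omega'}$ be the law of $Y^\sharp$ given $\Omega'$. For large $m$, Pinsker's inequality shows that $\mathbb E[\mathsf R_{\Omega'}|x]$ is within $\beta$ of $\mathsf P_x^\sharp$ in mean total variation.

Given $x$, draw $m'$ independent copies of $\Omega'$. Call their collection $\mathsf c$, and let $\mathsf R_{\mathsf c}$ be the average of the corresponding laws. Truncate the density of $\mathsf R_{\Omega'}$, with respect to the law of $Y^\sharp$, at $\Lambda'=e^{(3\Gamma+1)/\beta}$. By (2.4) this removes mean mass at most $\beta$. The average of $m'$ truncated densities is within $\Lambda'/\sqrt{m'}$ of its conditional mean in $L^2$. For a large constant $m'$ we conclude that
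$$\mathbb E\,\mathrm{TV}(\mathsf P_x^\circ,\mathsf R_{\mathsf c})\le11\beta,\qquad I(x;\mathsf c)=O(\log K).$$

*Step 5: representatives.* Put $\delta_1=1/(4\Lambda)$ and $\beta=\varepsilon\delta_1/11$. Call a point $x$ *good* for $\mathsf c$ if
$$\sum_g\min\{p(g-\phi(x)),\mathsf R_{\mathsf c}(g)\}\ge\delta_1 .$$
By (A.8) and Step 4, the actual pattern is good with probability at least $1-5\varepsilon$.

Choose a maximal family of good points whose translates $p(\cdot-\phi(x))$ have pairwise common mass less than $\delta_1^2/2$. Let $n_0$ be its size. The functions $\min\{p(\cdot-\phi(x)),\mathsf R_{\mathsf c}\}/\mathsf R_{\mathsf c}$ take values in $[0,1]$. Under $\mathsf R_{\mathsf c}$ they have means at least $\delta_1$ and pairwise inner products below $\delta_1^2/2$. Squaring their sum gives $n_0^2\delta_1^2\le n_0+n_0^2\delta_1^2/2$, so $n_0\le2/\delta_1^2$.

If $x$ is good, let $\hat x$ be a member of the family whose translate has common mass at least $\delta_1^2/2$ with that of $x$. Otherwise let $\hat x=x$. Then $I(x;\hat x)\le O(\log K)+5\varepsilon N\log2\le4\varepsilon N$.

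Apply the kernel $x\mapsto\hat x$ independently to every pattern. Mutual information is concave in the input law, so the cost is at most $\sum_\mu I(x^\mu;\hat x^\mu)\le K\,I(x;\hat x)$. This proves the lemma with $\delta=\delta_1^2/4$, which does not depend on $s$. ∎

## B Combinatorial and Fourier estimates

### B.1 Proof of Lemma 6

We use the following bound of Haussler and Long [23]. Say that $\mathcal F\subset\{1,\dots,B\}^R$ *shatters* $S\subset R$ if one can pick two values in each coordinate of $S$ so that all $2^{|S|}$ combinations extend to members of $\mathcal F$. If no set of size greater than $j$ is shattered, then $|\mathcal F|\le\sum_{i\le j}\binom{|R|}i\binom B2^i$.

Write $\Pi(R,A)=\{\sum_{\mu\in R}k_\mu u_\mu:k_\mu\in\mathbb Z,\ |k_\mu|\le A\}$. Suppose that $|R|>\varepsilon K$. The map $(k_\mu)\mapsto\sum k_\mu u_\mu$ on $\{1,\dots,B\}^R$ has a fiber of size at least $B^{|R|}e^{-CK}$. For a large constant $B=B(\varepsilon)$ this exceeds $2^{|R|}B^{|R|/4}$, so the fiber shatters a set $S$ with $|S|\ge|R|/8$.

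Let $r_\mu\in[1,B]$ be the gap between the two values picked at $\mu$. Subtracting two members of the fiber shows that
$$\sum_{\mu\in S'}r_\mu u_\mu\in\Pi(R\setminus S,B)\quad\text{for every }S'\subset S .$$
Each $r_\mu$ divides $B!$. Hence $B!$ times an element of $\Pi(S,1)$ is a signed sum of at most $2B!$ such vectors. It follows that
$$B!\cdot\Pi(R,1)\subset\Pi(R\setminus S,\,3B\cdot B!),$$
where the dot on the left denotes dilation.

The set $\Pi(R,A)$ is the $A$-fold sumset of $\Pi(R,1)$, so this step can be iterated. After $O(\log(1/\varepsilon))$ steps we obtain a set $R$ with $|R|\le\varepsilon K$, and bounded integers $r,A_1$, such that $r\cdot\Pi([K],1)\subset\Pi(R,A_1)$.

Since $|\mathbb G|\le e^{CK}$, some $A=A_1(2r)^j$ with $j\le C/\varepsilon$ satisfies
$$|\Pi(R,2rA)|\le e^{\varepsilon K}|\Pi(R,A)| .$$
Dilation by $r$ is injective once $q>r$, and it maps the set in (4.6) into $\Pi(R,2rA)$.

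It remains to compare $|\Pi(R,A)|$ with $H(G)$. Take any fiber of the box $\{-A,\dots,A\}^R$, and add to it one preimage of each point of $\Pi(R,A)$. The sums are distinct points of the doubled box. So every atom of $G$ has mass at most $2^{|R|}/|\Pi(R,A)|$, and $H(G)\ge\log|\Pi(R,A)|-\varepsilon K$. ∎

### B.2 Proof of Lemma 7

For $\theta\in(\mathbb R/\mathbb Z)^D$ put $\theta(x)=\sum_{|S|=d}\theta_S\prod_{i\in S}x_i$, and let $\|\cdot\|$ be the distance to $\mathbb Z$. Call $\pi$ *$\varepsilon$-dense* if $\pi=\mathsf m(\cdot|B)$ with $\mathsf m(B)\ge e^{-\varepsilon N}$. Write $\hat\pi(\theta)$ for the $\pi$-mean of the character with phase $\theta(x)$.

**Lemma 9.** *For all $d,C_0$ and $\beta>0$ there is $\varepsilon>0$ such that, for large $N$, every $\varepsilon$-dense $\pi$ and every integer $L\in[N^d,N^{C_0}]$,*
$$\int|\hat\pi(\theta)|^{2L}\,d\theta\le(N^\beta/\sqrt L)^D\qquad(d\ge1), \tag{B.1}$$
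$$\operatorname{vol}\Big\{\theta:\mathbb E_\pi\|\theta(x)\|^2\le\frac{N^d}{100L}\Big\}\le(N^\beta/\sqrt L)^D\qquad(d\ge0). \tag{B.2}$$

*Proof.* For $d=0$, (B.2) is immediate. For $d\ge1$ it follows from (B.1) with $\beta/2$, because $|\hat\pi|^{2L}\ge e^{-N^d}$ on the set in question. It remains to deduce (B.1) in degree $d$ from (B.2) in degree $d-1$. We may assume that $\beta$ is small.

The integral in (B.1) is the probability that
$$\sum_{\ell\le L}\phi(x^\ell)-\sum_{L<\ell\le2L}\phi(x^\ell)=0\quad\text{in }\mathbb Z^D, \tag{B.3}$$
for independent samples $x^\ell$ of $\pi$. We reveal their coordinates in order, after discarding two unlikely events.

*Most coordinates are free.* Call $(\ell,j)$ *free* if $\pi(x^\ell_{j+1}=1\,|\,x^\ell_{\le j})\in[a/2,(1+a)/2]$. At a non-free pair, the Hellinger affinity between this conditional law and $\mathrm{Ber}(a)$ is at most $1-c$.

Consider the product over all pairs of $\sqrt{\mathsf m(x^\ell_{j+1})/\pi(x^\ell_{j+1}|x^\ell_{\le j})}$, divided by the product of the affinities. It has mean one, and its numerator equals $\mathsf m(B)^L\ge e^{-\varepsilon NL}$. So there are more than $\beta NL$ non-free pairs with probability at most $e^{\varepsilon NL}(1-c)^{\beta NL}$.

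*The samples inherit (B.2).* For $\beta N\le j<N$ put
$$L'=\lceil L/N^\beta\rceil,\qquad\rho=\frac{j^{d-1}}{100L'},\qquad v_j=(N^{2\beta}/\sqrt L)^{\binom j{d-1}} .$$
In this paragraph and the next three, $\theta$ has degree $d-1$ in the first $j$ variables. We claim that, except with probability $e^{-cNL}$, every set $\mathcal I$ of at least $L$ samples satisfies
$$\operatorname{vol}\Big\{\theta:\frac1{|\mathcal I|}\sum_{\ell\in\mathcal I}\|\theta(x^\ell)\|^2\le\frac\rho{20}\Big\}\le2v_j. \tag{B.4}$$

Suppose that (B.4) fails, and let $F(x)$ be the mean of $\|\theta(x)\|^2$ over the set of $\theta$ that appears there. At least $L/2$ samples have $F\le\rho/10$. On the other hand, $\mathsf m\{F\le\rho/2\}<e^{-\varepsilon'j}$, with $\varepsilon'$ given by the induction hypothesis. Otherwise Markov's inequality would contradict (B.2) for $\mathsf m(\cdot\,|F\le\rho/2)$ and $L'$.

Sample $\lceil CN/\rho\rceil$ of these $\theta$, round them to a grid of mesh $N^{-C}$, and let $\tilde F$ be the empirical version of $F$. By Chernoff's bound and a union bound over $x$, some choice satisfies
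$$\{F\le\rho/10\}\subset\{\tilde F\le\rho/4\}\subset\{F\le\rho/2\}.$$
There are $\exp(O(NL'\log N))=e^{o(NL)}$ possibilities for the middle set. Under $\mathsf m$, a fixed set of measure at most $e^{-\varepsilon'j}$ receives $L/2$ samples with probability at most $4^Le^{-\varepsilon'\beta NL/2}$. Passing from $\mathsf m$ to $\pi$ costs a factor $e^{2\varepsilon NL}$. The claim follows for small $\varepsilon$.

*Conclusion.* Call $j\ge\beta N$ *good* if the set $\mathcal I$ of samples free at $j$ has at least $L$ elements and satisfies (B.4). This depends only on the first $j$ coordinates. At a good $j$, consider the equations of (B.3) indexed by sets with largest element $j+1$. By Fourier inversion, as in [24], they hold with conditional probability at most
$$\int\exp\Big(-c\sum_{\ell\in\mathcal I}\|\theta(x^\ell)\|^2\Big)\,d\theta\le2v_j+e^{-cL\rho/20}\le3v_j .$$

Outside the discarded events, all but $2\beta N+1$ values of $j$ are good. The sum of $\binom j{d-1}$ over the good values is then at least $(1-3d\beta)D$. A union bound over the set of good values shows that, for small $\varepsilon$, (B.3) has probability at most
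$$6^N(N^{2\beta}/\sqrt L)^{(1-3d\beta)D}+e^{-cNL}\le(N^{C\beta}/\sqrt L)^D .$$
The last constant $C$ depends only on $d$ and $C_0$, so (B.1) follows. ∎

We can now prove Lemma 7. Suppose that $B=\{x:\psi(p,\phi(x))\ge4\delta'\}$ has measure greater than $e^{-\varepsilon_1N}$, and let $\pi=\mathsf m(\cdot|B)$. Let $\Theta$ be the set of $\theta\in(q^{-1}\mathbb Z/\mathbb Z)^D$ with $|\hat\pi(\theta)|\ge\delta'$.

Center a cube of side $\delta'/(20\sqrt D)$ at each point of $\Theta$. The cubes are disjoint because $q\le\sqrt D$. For each $x$, the phase $\theta(x)$ varies over a cube by at most $\delta'/20$ in root mean square. So $|\hat\pi|$ has mean at least $\delta'/2$ on each cube. Jensen's inequality and (B.1) with $L=N^d$ give $|\Theta|\le(C_{\delta'}N^\beta)^D$. Since $K\asymp D\log N$, we can choose $\beta$, and then $\varepsilon_1$, so that $|\Theta|\le e^{\gamma'K/2}$.

We finish with the uncertainty principle [25]. Let $W$ be the set in the hypothesis, let $f=\sqrt p\,\mathbf 1_W$, and let $\hat f$ be its unitary Fourier transform. Then $\|f-\sqrt p\|_2\le\delta'$ and $|\hat f|^2\le|W|/|\mathbb G|\le e^{-\gamma'K}$. Therefore
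$$4\delta'\le\mathbb E_\pi\,\psi(p,\phi(x))\le2\delta'+\sum_\theta|\hat f(\theta)|^2|\hat\pi(\theta)|\le3\delta'+|\Theta|\,e^{-\gamma'K},$$
which is false for large $N$. ∎
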